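\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\pd}{p_{\mathrm{data}}}

\title{Beyond Fixed Clocks: Exact and Stable\\ Leave-One-Out Sampling in Jump Diffusions}
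\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jump diffusion generates a token sequence by combining Brownian motion with resets to token embeddings. Wald (2026) showed that reset destinations can be drawn from leave-one-out (LOO) probabilities without changing the marginals. That result assumes a well-posed forward equation, state-independent clocks, a full-posterior drift, exact probabilities, and the prescribed initial law. We prove that the first assumption always holds and extend the result beyond each of the other four. We give necessary and sufficient conditions for state-dependent reset rates to preserve the marginals, which answers a question left open in that work. We show that resets cannot compensate for a raw LOO drift, whereas explicit reflection jumps do. For learned predictors, we bound the KL error by the excess LOO loss, with a time weight of optimal order $(1-t)^{-3/2}$ for the usual schedules. Finally, we characterize when LOO resets reach the data law from every starting state. For the same schedules, full-posterior resets never have this property on nonconstant data.
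\end{abstract}

\section{Introduction}

Jump diffusions for categorical data move each position through an embedding space and occasionally send it to the embedding of a token \citep{jutras,wald}. Write $Y=(Y_1,\ldots,Y_L)$ for the clean sequence, $X_t$ for its noisy embedding, and $X_{-i,t}$ for the context of position $i$. The destination of a jump can be drawn from the full posterior or from the leave-one-out (LOO) posterior,
\[
 p_{i,t}(a\mid x)=\Prob(Y_i=a\mid X_t=x),\qquad
 q_{i,t}(a\mid x_{-i})=\Prob(Y_i=a\mid X_{-i,t}=x_{-i}).
\]
Generator matching prescribes the first choice \citep{holderrieth}. The main result of \citet[Proposition~3.2]{wald} is that the second choice gives the same one-time laws. It assumes existence and uniqueness for the forward equation, state-independent reset clocks, the full posterior in the drift, exact probabilities, and a start from the prescribed law.

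These hypotheses exclude several uses of the model. \citet[Section~5]{wald} suggests resetting more often where a position disagrees with its context, and leaves open the conditions under which this preserves the marginals. Several of the best text results in that paper use $q_{i,t}$ in the drift, for which it gives a counterexample. Trained predictors are inexact, and the recovery experiments start from deliberately corrupted states. Related guarantees exist for discrete diffusion \citep{dmitriev,liang,yuan}, where there is no drift to balance against the jumps. Appendix~\ref{app:related} discusses this work and the origins of our tools.

This paper contributes the following.
\begin{itemize}
\item An unconditional characterization of the state-dependent reset rates and drifts that preserve the marginals in embedding dimension at least two. The rates must have the LOO rates as their conditional mean given the context. For regular schedules we construct a matching drift for all such locally bounded rates, switched on at any positive time (Theorem~\ref{thm:rates}).
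\item An exact sampler with raw LOO drift, and a proof that resets alone cannot give one for any nonconstant data (Theorem~\ref{thm:drift}).
\item A KL bound for every learned LOO predictor in terms of its excess loss, with a matching lower bound on the time weight (Theorem~\ref{thm:learned}).
\item A contraction estimate for arbitrary starting laws, and a necessary and sufficient condition for recovery from every state (Theorem~\ref{thm:recovery}).
\end{itemize}

\section{Conditional paths and samplers}

Let $\cV$ be a finite vocabulary with at least two tokens, let $Y\sim\pd$ take values in $\cV^L$, and let $e:\cV\to\R^d$ be injective. We call the points $e(a)$ \emph{anchors} and put $R=\max_a|e(a)|$ and $E(Y)=(e(Y_i))_{i\le L}$. The vector $x^{i\leftarrow z}$ is $x\in\R^{dL}$ with block $i$ set to $z$. Throughout, $T<1$.

\subsection{The repeated-reset bridge}

We use the conditional path of \citet{wald}. Given $Y$, the positions independently solve
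\begin{equation}\label{eq:path}
 dX_{i,t}=\frac{e(Y_i)-X_{i,t-}}{1-t}\,dt+\sigma\,dW_{i,t}
 +(e(Y_i)-X_{i,t-})\,dN_{i,t},\qquad X_{i,0}\sim\mathcal N(0,\sigma_s^2I_d).
\end{equation}
Here $\sigma>0$, $\sigma_s\ge0$, and $N_i$ is a Poisson process whose rate $\lambda(t)\ge0$ is integrable on every $[0,T]$. The symbol $X_t$ always refers to this process. Its law $p_t$ converges weakly to $\mathcal L(E(Y))$ as $t\uparrow1$. Some results assume
\begin{equation}\label{eq:schedule}
 \sup_{t<1}\,(1-t)\lambda(t)<\infty .
\end{equation}
This holds for $\lambda=0$ and for the schedules $\gamma t^{\gamma-1}/(1-t^\gamma)$, $\gamma\ge1$, of that paper.

We recall the local law from \citet[Lemma~B.1]{wald}. Put $S(s,t)=\exp(-\int_s^t\lambda)$. The last reset time $\tau$ before $t$ has density $\lambda(s)S(s,t)$ on $(0,t)$, and $\tau=0$ denotes the event of no reset, of probability $S(0,t)$. Given $\tau$ and $Y_i=a$, the state $X_{i,t}$ is Gaussian. Its mean is $c_{a,0}=te(a)$ if $\tau=0$ and $c_{a,1}=e(a)$ otherwise. Its covariance is $V_tI_d$, where $V_t=v_{\tau,t}$ and
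\[
 v_{0,t}=(1-t)^2\sigma_s^2+\sigma^2t(1-t),\qquad
 v_{s,t}=\frac{\sigma^2(t-s)(1-t)}{1-s}\le v_{0,t}\quad(0<s<t).
\]
With $\varphi_v$ the density of $\mathcal N(0,vI_d)$, the local likelihood is therefore
\begin{equation}\label{eq:local}
 \ell_t(z\mid a)=\sum_{k=0}^1g_k(z-c_{a,k}),\qquad
 g_0=S(0,t)\varphi_{v_{0,t}},\quad g_1=\E[\mathbf 1_{\tau>0}\,\varphi_{V_t}].
\end{equation}
We also write $\iota_t=\E V_t^{-1/2}$.

For nonzero weights $u:\cV\to[0,\infty)$, define
\[
 \rho_t^u(z)=\sum_au(a)\ell_t(z\mid a),\qquad
 \pi_t^u(a\mid z)=\frac{u(a)\ell_t(z\mid a)}{\rho_t^u(z)},\qquad
 M_t^u(z)=\sum_a\pi_t^u(a\mid z)e(a).
\]
At $t=0$ and at anchors we take $\pi^u_t$ proportional to $u$. Let $q=q_{i,t}(\cdot\mid x_{-i})$. Since $X_{i,t}$ and $X_{-i,t}$ are independent given $Y_i$, the density of $X_{i,t}$ given its context is $\rho_t^q$, and $p_{i,t}(\cdot\mid x)=\pi_t^q(\cdot\mid x_i)$. This is likelihood completion \citep[Proposition~3.3]{wald}. The two posterior means are
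\[
 m^\post_{i,t}(x)=M_t^q(x_i),\qquad m^\LOO_{i,t}(x_{-i})=\sum_aq(a)e(a).
\]

\subsection{Samplers with state-dependent jumps}

A \emph{sampler} consists of a Borel \emph{target} $m_t(x)\in\R^{dL}$, bounded on each $[0,T]\times\R^{dL}$, and a Borel jump rate kernel $K_t(x,dz)$ with finite total mass $\Lambda_t(x)$. Its generator is
\[
 \mathcal G_tf(x)=\mathcal D_tf(x)+\int[f(z)-f(x)]K_t(x,dz),\qquad
 \mathcal D_tf=\frac{m_t(x)-x}{1-t}\cdot\nabla f+\frac{\sigma^2}2\Delta f .
\]
By Girsanov's theorem relative to $m=0$, the operator $\mathcal D_t$ defines a Markov diffusion that is unique in law and has absolutely continuous transitions \citep[Section~6.4]{stroock}. The sampler runs this diffusion until the integral of $\Lambda$ equals an independent unit exponential. It then jumps according to $K/\Lambda$ and starts afresh. It is killed if the jumps accumulate, or if the integral passes the threshold by jumping to infinity.

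A sampler is \emph{exact} if, started from $p_0$, it has law $p_t$ at every $t<1$. In particular, it is then never killed. It has \emph{finite activity} if $\int_0^T\E\Lambda_t(X_t)\,dt<\infty$ for every $T$. For an exact sampler, this means a finite expected number of jumps before $T$.

A \emph{reset sampler} has $K_t(x,\cdot)=\sum_{i,a}r_{i,t}(a\mid x)\delta_{x^{i\leftarrow e(a)}}$. Wald's \emph{contextual sampler} has $m=m^\post$ and $r_{i,t}=\lambda q_{i,t}$. The \emph{averaged sampler} of generator matching has $m=m^\post$ and $r_{i,t}=\lambda p_{i,t}$. For any target, the drift change is $w_t=(m_t-m_t^\post)/(1-t)$.

\begin{proposition}[Balance criterion]\label{prop:balance}
A sampler of finite activity is exact if and only if, for almost every $t$ and all $f\in C_c^\infty$,
\begin{multline}\label{eq:balance}
 \E\Big[w_t(X_t)\cdot\nabla f(X_t)+\int[f(z)-f(X_t)]K_t(X_t,dz)\Big]\\
 =\lambda(t)\sum_{i,a}\E\Big[q_{i,t}(a\mid X_{-i,t})\big(f(X_t^{i\leftarrow e(a)})-f(X_t)\big)\Big].
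\end{multline}
In that case, for almost every $t$, \eqref{eq:balance} holds for all $f\in C_b^1$.
\end{proposition}

Appendix~\ref{app:forward} gives the proof. It also shows that the existence and uniqueness assumed by \citet{wald} hold for every schedule and data law.

\section{Guarantees for contextual resets}

\subsection{Preserving the marginal path with state-dependent rates}

\begin{theorem}[State-dependent resets]\label{thm:rates}
For a reset sampler of finite activity, consider the following conditions, required for almost every $t$:
\begin{align}
 \E[r_{i,t}(a\mid X_t)\mid X_{-i,t}]&=\lambda(t)\,q_{i,t}(a\mid X_{-i,t})
 &&\text{almost surely, for all $i,a$},\label{eq:inflow}\\
 \dv(w_tp_t)&=(L\lambda(t)-\Lambda_t)\,p_t&&\text{as distributions}.\label{eq:outflow}
\end{align}
\begin{enumerate}
\item[(a)] If \eqref{eq:inflow} and \eqref{eq:outflow} hold, the sampler is exact. The converse holds if $d\ge2$ or $m=m^\post$.
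\item[(b)] Let $\lambda$ be continuous and positive on $(0,1)$, and let $0<t_0<1$. Suppose that $\sum_ar_{i,t}(a\mid x)=\lambda(t)$ for $t<t_0$ and that the rates are bounded on each $[t_0,T]\times\R^{dL}$. If \eqref{eq:inflow} holds, then there is a target $m$, given by explicit integrals, that makes the sampler exact.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. The contextual and averaged samplers satisfy both conditions, so part (a) contains Wald's result. In the setting of (b) with $d\ge2$, condition \eqref{eq:inflow} alone decides whether a set of rates can be used.

\begin{remark}[Excluded clocks]
Let $d\ge2$. If the clock $\sum_ar_{i,t}(a\mid x)$ depends only on the context, then \eqref{eq:inflow} forces it to equal $\lambda(t)$, whatever the drift. This applies, for example, to a function of the confidence $\max_aq_{i,t}(a\mid x_{-i})$. If the drift is left unchanged, then \eqref{eq:outflow} forces the clocks of all positions to sum to $L\lambda(t)$ at almost every state.
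\end{remark}

\begin{example}[Resetting on disagreement]
Let $s(z,q)$ be any Borel score bounded between two positive constants. One choice is $\varepsilon+1-q(a_z)$, where $\varepsilon>0$ and $e(a_z)$ is the anchor nearest to $z$. With $q=q_{i,t}(\cdot\mid x_{-i})$, use the contextual rates before $t_0$, and afterwards use
\[
 r_{i,t}(a\mid x)=\lambda(t)\,q(a)\,\frac{s(x_i,q)}{\int s(z,q)\rho_t^q(z)\,dz}.
\]
These rates satisfy \eqref{eq:inflow}. The target constructed in part (b) depends at position $i$ only on $(t,x_i,q)$, so the exact sampler needs no further network output.
\end{example}

\subsection{Using LOO probabilities in the drift}

\citet[Example~C.2]{wald} shows that the target $m^\LOO$ changes the marginals for one data law when the jumps are left unchanged. We show that changing the reset rates does not help, and that adding a second type of jump does.

Let $m_{i,t}(x_{-i})$ be any target that ignores $x_i$. Put $q=q_{i,t}(\cdot\mid x_{-i})$ and $n_a=(m_{i,t}(x_{-i})-e(a))/(1-t)$. For each $a$ with $n_a\ne0$ and each $k\in\{0,1\}$, a \emph{reflection jump} moves position $i$ by
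\begin{equation}\label{eq:reflect}
 x_i\longmapsto x_i-2\,\frac{n_a\cdot(x_i-c_{a,k})}{|n_a|^2}\,n_a
 \qquad\text{at rate}\qquad
 \frac{q(a)\,[-n_a\cdot\nabla g_k(x_i-c_{a,k})]_+}{\rho_t^q(x_i)} .
\end{equation}
The rate is zero at $t=0$ and at anchors. Thus a state that has moved from a center toward the target is mirrored to the other side of that center.

\begin{theorem}[Raw LOO drift]\label{thm:drift}
The following hold for every $d$ and every schedule $\lambda$.
\begin{enumerate}
\item[(a)] If $\pd$ is not a point mass, no reset sampler of finite activity with target $m^\LOO$ is exact.
\item[(b)] For every target of the form $m_{i,t}(x_{-i})$, including $m^\LOO$, the sampler with resets at rates $\lambda q_{i,t}$ and reflections \eqref{eq:reflect} has finite activity and is exact. Given the context, its mean reflection rate at position $i$ is $(2\pi)^{-1/2}\iota_t\sum_aq(a)|n_a|$.
\end{enumerate}
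\end{theorem}

The proof is in Appendix~\ref{app:drift}. For $m^\LOO$, the mean reflection rate is proportional to the mean absolute deviation of the embedding under $q$. It is small when the context nearly determines the token.

\subsection{Sampling with a learned predictor}

Let $\hat q_{i,t}(\cdot\mid x_{-i})$ be any Borel LOO predictor. The learned sampler resets at rates $\lambda\hat q_{i,t}$ and uses the completed target $M_t^{\hat q_{i,t}}(x_i)$. Let $\hat p_t$ be its law when started from $p_0$. The excess cross-entropy at time $t$ is
\[
 \cE_t=\sum_i\E\KL\big(q_{i,t}(\cdot\mid X_{-i,t})\,\Vert\,\hat q_{i,t}(\cdot\mid X_{-i,t})\big).
\]
The effect of this error on the drift is governed by the posterior variance:
\[
 \Gamma_t^u(z)=\sum_a\pi_t^u(a\mid z)|e(a)-M_t^u(z)|^2,\qquad
 \bar\Gamma_t=\sup_u\max_a\int\Gamma_t^u(z)\ell_t(z\mid a)\,dz\le R^2 .
\]

\begin{theorem}[Stability in the LOO loss]\label{thm:learned}\leavevmode
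\begin{enumerate}
\item[(a)] For every schedule, data law, predictor and $T$,
\[
 \KL(p_T\Vert\hat p_T)\le\int_0^T\Big(\lambda(t)+\frac{2\bar\Gamma_t}{\sigma^2(1-t)^2}\Big)\cE_t\,dt .
\]
If $\lambda=0$, then $\bar\Gamma_t\le R\sqrt{2v_{0,t}\log|\cV|}\,/\,t$.
\item[(b)] Under \eqref{eq:schedule}, there is a constant $C$, depending only on $e,\sigma,\sigma_s,\lambda$, such that
\[
 \KL(p_T\Vert\hat p_T)\le C\int_0^T(1-t)^{-3/2}\,\cE_t\,dt .
\]
\item[(c)] Under \eqref{eq:schedule}, this order is optimal. Suppose that $\omega\ge0$ satisfies $\KL(p_T\Vert\hat p_T)\le\int_0^T\omega(t)\cE_t\,dt$ for all data laws, predictors and $T$. Then $\int_0^T\omega\ge c(1-T)^{-1/2}$ for some $c>0$ and all $T$ close to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learned}. The weights do not depend on $L$ or on the data, and the predictor need not be smooth or bounded away from zero.

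\begin{remark}[The full-posterior loss needs a larger weight]
Take $\lambda=0$, $L=1$ and $\pd=\delta_b$. Let an unrestricted predictor, used directly in the drift, be exact before time $1-2h$ and equal to $(\delta_a+\delta_b)/2$ on $[1-2h,1-h]$, where $a\ne b$. Its excess loss is $\log2$ on this interval. At time $1-h$, the Gaussian state law is shifted by $(e(a)-e(b))/4$. The KL error is therefore $|e(a)-e(b)|^2/(32v_{0,1-h})$, which has order $1/h$. A bound in terms of the full-posterior loss thus needs a weight of average order $(1-t)^{-2}$.
\end{remark}

\subsection{Recovering from a wrong state}

A sampler \emph{recovers} if its law converges weakly to $\mathcal L(E(Y))$ from every starting time $s<1$ and every starting law. The support of $\pd$ is \emph{connected} if any two of its sequences are joined, within the support, by changes of one token at a time. Write $\Ent(F)=\E[F\log F]-\E F\log\E F$, with the same notation for conditional versions. Approximate tensorization of entropy \citep{caputo} with constant $C_*\ge1$ is the inequality
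\begin{equation}\label{eq:at}
 \Ent(f(Y))\le C_*\sum_i\E\Ent(f(Y)\mid Y_{-i})\qquad\text{for all }f\ge0 .
\end{equation}

\begin{theorem}[Recovery]\label{thm:recovery}
Let $\mu_t$ be the law of the contextual sampler started at time $s$ from an arbitrary law $\mu_s$.
\begin{enumerate}
\item[(a)] If \eqref{eq:at} holds, then $\KL(\mu_t\Vert p_t)\le S(s,t)^{1/C_*}\KL(\mu_s\Vert p_s)$.
\item[(b)] If the support is connected and $\int_0^1\lambda=\infty$, then $\mu_t-p_t\to0$ in total variation as $t\uparrow1$.
\item[(c)] Assume \eqref{eq:schedule} and that $\pd$ is not a point mass. The contextual sampler recovers if and only if the two conditions in (b) hold. The averaged sampler does not recover.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:recovery}. For $\lambda(t)=1/(1-t)$, the factor in (a) is $((1-t)/(1-s))^{1/C_*}$. Under the conditions of (b), a predictor that is exact on some final interval $[s,1)$ produces the data law, whatever its earlier errors. \citet[Section~4.4]{wald} observes that unrestricted models keep a wrong token inserted at a late time, while LOO models usually replace it. Part (c) shows that the two samplers differ in their ability to recover even with exact probabilities.

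\section{Conclusion}

Reset clocks may depend on disagreement with the context, provided that the rates have the right conditional mean and the drift is corrected. Raw LOO drift is exact once reflections are added. The original contextual sampler is stable in its training loss, and on connected data it forgets its starting state when the total reset intensity is infinite.

\textbf{Limitations and future work.}
All results concern continuous time, and we report no experiments. The correction in Theorem~\ref{thm:rates}(b) involves $d$-dimensional integrals, and we do not control its size as $t\uparrow1$. For $d=1$ and a modified drift, Theorem~\ref{thm:rates} gives only sufficient conditions. Theorems~\ref{thm:learned} and~\ref{thm:recovery} use state-independent clocks, and it remains open whether adapted clocks can speed up recovery.

\appendix

\section{Extended related work}\label{app:related}

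\paragraph{LOO posteriors.}
The path \eqref{eq:path}, the contextual sampler, and the observation that $p_t$ solves its forward equation are due to \citet{wald}. We know of no other guarantee for this process. In discrete diffusion, \citet{gourevitch} and \citet{casado} relate the LOO posterior to the denoiser and the score. \citet{dmitriev} bound the KL error of discrete LOO samplers by a score-entropy error and a discretization term. They also treat finite step sizes, which we do not.

\paragraph{Constructing the dynamics.}
Lemma~\ref{lem:forward} adapts the minimal-solution argument of \citet{feller}. The last step of Lemma~\ref{lem:flux} is the formula of \citet{bogovskii}. Cancelling a transport term by reflections at a positive-part rate is the mechanism of the bouncy particle sampler \citep{bps}. That sampler reflects a velocity, whereas \eqref{eq:reflect} reflects the position.

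\paragraph{Mismatched predictions.}
Bounding sampling error through Girsanov's theorem is standard \citep[e.g.][]{chen}. The additional step here is Lemma~\ref{lem:completion}. For Gaussian channels, \citet{verdu} identifies the divergence between two priors with their mismatched estimation error, integrated over all noise levels. A predictor may change with time, so we need a bound at a single noise level. The estimate for $\lambda=0$ uses Gaussian width in the spirit of \citet{eldan}.

\paragraph{Error correction.}
\citet{gourevitch} and \citet{liang} add Gibbs correctors to discrete samplers. The latter prove convergence in terms of a contraction constant assumed along the noising path. \citet{yuan} study error correction through KL contraction coefficients. Theorem~\ref{thm:recovery} uses no corrector and places its assumption on the clean data alone. Its proof uses the standard decomposition of entropy for mixtures, and follows the way \eqref{eq:at} is applied to Glauber dynamics \citep{caputo}.

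\section{The forward equation and local estimates}

\subsection{Well-posedness and proof of Proposition~\ref{prop:balance}}\label{app:forward}

\begin{lemma}\label{lem:forward}
Fix a sampler. Let $(\nu_t)_{t\le T}$ be probability measures with $\int_0^T\nu_t(\Lambda_t)\,dt<\infty$ and
\begin{equation}\label{eq:forward}
 \nu_t(f)=\nu_0(f)+\int_0^t\nu_s(\mathcal G_sf)\,ds\qquad(f\in C_c^\infty).
\end{equation}
Then the sampler started from $\nu_0$ has law $\nu_t$ at each $t\le T$.
\end{lemma}

\begin{proof}
Let $Z$ be the diffusion generated by $\mathcal D$. For Borel $c\ge0$, put $P^c_{s,t}f(x)=\E_{s,x}[e^{-\int_s^tc_u(Z_u)du}f(Z_t)]$.

\textbf{Claim 1.} Let $c$ be bounded, and let $\eta_t$ be a measurable family of signed measures, bounded in total variation. If $\eta_t(f)=\int_0^t\eta_s(\mathcal D_sf-c_sf)\,ds$ for all $t\le T$ and $f\in C_c^\infty$, then $\eta=0$.

\emph{Proof of Claim 1.} Fix $t$ and $f$. With $\zeta$ standard Gaussian and $\alpha_s=(1-t)/(1-s)$, put
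\[
 f_s(x)=\E f\big(\alpha_sx+\sigma\sqrt{(t-s)\alpha_s}\,\zeta\big).
\]
This solves the backward equation of the diffusion with $m=0$. Gaussian integration by parts gives $|\nabla f_s|\le\|f\|_\infty/(\sigma\sqrt{t-s})$. The equation for $\eta$ extends to Schwartz functions by cutoff, and $s\mapsto f_s$ is continuously differentiable in Schwartz space. Hence
\[
 \eta_t(f)=\int_0^t\eta_s\Big(\frac{m_s\cdot\nabla f_s}{1-s}-c_sf_s\Big)ds .
\]
Taking the supremum over $\|f\|_\infty\le1$ gives $\|\eta_t\|\le C\int_0^t(t-s)^{-1/2}\|\eta_s\|\,ds$. Iterate this once and apply Gronwall's lemma.

\textbf{Claim 2.} With $(\mathcal T\nu)_t=\int_0^t\nu_sK_sP^\Lambda_{s,t}\,ds$, we have
\begin{equation}\label{eq:renewal}
 \nu_t=\nu_0P^\Lambda_{0,t}+(\mathcal T\nu)_t .
\end{equation}

\emph{Proof of Claim 2.} Read \eqref{eq:forward} as the forward equation of $\mathcal D-\Lambda\wedge n$ with source $j_s=\nu_sK_s-(\Lambda_s-n)_+\nu_s$. By It\^o's formula and Fubini's theorem,
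$\nu_0P^{\Lambda\wedge n}_{0,t}+\int_0^tj_sP^{\Lambda\wedge n}_{s,t}\,ds$
solves the same equation. It equals $\nu_t$ by Claim 1. As $n\to\infty$, the kernels decrease to $P^\Lambda$ and $\int_0^T\nu_s((\Lambda_s-n)_+)\,ds\to0$. This gives \eqref{eq:renewal}.

Put $\mu^0_t=\nu_0P^\Lambda_{0,t}$. By construction, $(\mathcal T^k\mu^0)_t$ is the law of the sampler at time $t$ on the event that it is alive and has jumped exactly $k$ times. Claim 2 gives $\nu=\sum_{k<n}\mathcal T^k\mu^0+\mathcal T^n\nu$, so it remains to show that the last term vanishes in the limit. Along every path,
\[
 e^{-\int_s^t\Lambda}+\int_s^t\Lambda_ue^{-\int_s^u\Lambda}\,du\le1 .
\]
With $a_n=\int_0^t(\mathcal T^n\nu)_u(\Lambda_u)\,du$, this yields $(\mathcal T^{n+1}\nu)_t(1)+a_{n+1}\le a_n$. Since $a_0<\infty$, the masses $(\mathcal T^n\nu)_t(1)$ are summable and tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
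Apply It\^o's formula to \eqref{eq:path} and take expectations. As in \citet{wald}, condition on $X_t$ in the drift term and on $X_{-i,t}$ in the term $f(X_t^{i\leftarrow e(Y_i)})$. This shows that $p_t$ solves \eqref{eq:forward} for the contextual sampler.

A sampler of finite activity is exact if and only if $p_t$ solves its equation \eqref{eq:forward}. One direction is Lemma~\ref{lem:forward}. The other is It\^o's formula, in which the compensated jump sum is a martingale by finite activity. Subtracting the two forward equations gives \eqref{eq:balance} for each $f$ and almost every $t$. A countable dense family of test functions removes the dependence of the null set on $f$. When $\E\Lambda_t(X_t)<\infty$, cutoff and mollification extend the identity to $C_b^1$.
\end{proof}

The contextual sampler has $\Lambda_t=L\lambda(t)$. Lemma~\ref{lem:forward} therefore applies to every probability solution of its forward equation, which proves uniqueness.

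\subsection{Estimates for the local likelihood}

\begin{lemma}\label{lem:local}
The function $\iota_t$ is integrable on $[0,T]$. For $t_0>0$, it is bounded on $[t_0,T]$ if $\lambda$ is bounded on $[t_0/2,T]$. If $\iota_t<\infty$, then $g_0,g_1\in W^{1,1}(\R^d)$ and $\int|\nabla\ell_t(z\mid a)|\,dz\le\sqrt d\,\iota_t$. In that case, a ball of radius $\varepsilon$ has $\ell_t(\cdot\mid a)$-mass at most $\varepsilon\iota_t$, and mass $o(\varepsilon)$ as $\varepsilon\downarrow0$ if $d\ge2$.
\end{lemma}

\begin{proof}
Since $v_{s,t}\ge\sigma^2(1-T)(t-s)$, we have $\iota_t\le C(t^{-1/2}+\int_0^t\lambda(s)(t-s)^{-1/2}ds)$. This proves the first two assertions. Next, $\int|\nabla\varphi_v|\le\sqrt{d/v}$. A ball of radius $\varepsilon$ has $\varphi_v$-mass at most $\varepsilon/\sqrt v$, as one sees from a single coordinate. If $d\ge2$, two coordinates give the bound $\varepsilon^2/v$. Average over $V_t$, using dominated convergence for the last assertion.
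\end{proof}

\begin{lemma}\label{lem:late}
Assume \eqref{eq:schedule}. Put $h=1-t$, $v=v_{0,t}$, $\xi=z-e(b)$ and $\eta_b(z)=\nabla\log\ell_t(z\mid b)+\xi/v$. There is a constant $C$ such that, for $t$ close to one and all $a,b$,
\begin{gather}
 \iota_t\le Ch^{-1/2},\qquad \int|\eta_b(z)|\,\ell_t(z\mid a)\,dz\le Ch^{-1/2},\label{eq:late1}\\
 \Big|\log\frac{\ell_t(z\mid b)}{\varphi_v(\xi)}\Big|\le C\big(|\xi|+\log(1/h)\big)\qquad\text{if }|\xi|^2\ge2dv .\label{eq:late2}
\end{gather}
The lower bound on $\ell_t$ in \eqref{eq:late2} holds for every $z$.
\end{lemma}

\begin{proof}
Let $t\ge1/2$. If $t-\tau\ge h$, then $V_t\ge\sigma^2h/2$. Otherwise $V_t\ge\sigma^2(t-\tau)/2$, and $\tau$ has density at most $C/h$. Integrating gives $\iota_t\le Ch^{-1/2}$.

Write $g_0(z-te(b))=A\varphi_v(\xi)$, so that
\[
 A=S(0,t)\exp\Big(-\frac{2h\,\xi\cdot e(b)+h^2|e(b)|^2}{2v}\Big).
\]
Since $S(0,t)\ge h^C$ and $h/v\le C$, we have $|\log A|\le C(|\xi|+\log(1/h))$. Also $\ell_t(z\mid b)\ge A\varphi_v(\xi)$ for every $z$. Now let $|\xi|^2\ge2dv$ and put $U=|\xi|^2(V_t^{-1}-v^{-1})/4\ge0$. The inequality $\log y\le y-1$ gives
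\begin{equation}\label{eq:ratio}
 \varphi_{V_t}(\xi)/\varphi_v(\xi)=(v/V_t)^{d/2}e^{-2U}\le e^{-U}.
\end{equation}
Hence $\ell_t(z\mid b)\le(A+1)\varphi_v(\xi)$, which proves \eqref{eq:late2}.

Let $\E_z$ be expectation over $\tau$ given $X_{i,t}=z$ and $Y_i=b$. Differentiating \eqref{eq:local} gives
\[
 \eta_b(z)=-\E_z[\mathbf 1_{\tau=0}]\,h\,e(b)/v-\xi\,\E_z[V_t^{-1}-v^{-1}].
\]
The first term is bounded, and $V_t^{-1}-v^{-1}$ vanishes when $\tau=0$. Thus $\int|\eta_b|\ell_t(\cdot\mid b)\le C+\sqrt d\,\iota_t$, which proves \eqref{eq:late1} for $a=b$.

For $a\ne b$, let $\delta$ be a quarter of the smallest distance between anchors. On $|\xi|<\delta$, the bounds in \eqref{eq:late2} give $\ell_t(z\mid a)\le\ell_t(z\mid b)$ for small $h$. This region is therefore covered by the case $a=b$. On $|\xi|\ge\delta$ and for small $h$, \eqref{eq:ratio} gives $\E_ze^U\le1+1/A$. By Jensen's inequality,
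\[
 |\eta_b(z)|\le C+4\log(1+1/A)/|\xi|\le C\log(1/h).\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

The drift correction comes from the following lemma.

\begin{lemma}[Bounded flux]\label{lem:flux}
Let $\lambda$ be continuous and positive on $(0,1)$, and let $0<t_0<T$. Let $t\in[t_0,T]$, let $q$ be a probability vector, and let $\psi$ be bounded and Borel with $\int\psi\rho_t^q=0$. There is a vector field $F$, given by integrals of $\psi$, such that
\[
 \dv F=\psi\rho_t^q,\qquad |F|\le C\rho_t^q\sup|\psi| .
\]
The constant does not depend on $t,q,\psi$, and the formula for $F$ does not depend on $T$.
\end{lemma}

\begin{proof}
Assume $|\psi|\le1$, and let $B$ be the closed ball of radius $R+2$ about zero. The no-reset component shows that $\rho_t^q\ge c>0$ on $B$, uniformly in $t$ and $q$.

\textbf{Claim 1.} For each $(a,k)$ there are a field $F_{a,k}$ and a function $G_{a,k}$ such that
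\[
 \dv F_{a,k}=\psi\,g_k(\cdot-c_{a,k})-G_{a,k},\qquad \int G_{a,k}=\int\psi\,g_k(\cdot-c_{a,k}),
\]
with $|G_{a,k}|\le C\mathbf 1_B$ and $|F_{a,k}|\le C(g_k(\cdot-c_{a,k})+\mathbf 1_B)$.

\emph{Proof of Claim 1.} Use polar coordinates $z=c_{a,k}+r\theta$, and write $g_k(r)$ for the radial profile. Put $J(r,\theta)=\int_0^r\psi(c_{a,k}+s\theta)g_k(s)s^{d-1}ds$ and
\[
 F_{a,k}(z)=\theta\,r^{1-d}\big[J(r,\theta)-\min\{1,(r-1)_+\}J(\infty,\theta)\big],\qquad
 G_{a,k}(z)=\mathbf 1_{1<r<2}\,r^{1-d}J(\infty,\theta),
\]
both set to zero at the center. Integration by parts along each ray gives the divergence, with no boundary term because $J(0,\theta)=0$. The assertions on $G_{a,k}$ follow from its definition and $|J|\le1$. We bound $F_{a,k}$ in three ranges.

For $r\ge2$, the bound $V_t\le v_{0,t}$ gives $g_k(r+y)\le g_k(r)e^{-y^2/(2v_{0,t})}$ for $y\ge0$. Hence
\[
 |F_{a,k}|\le g_k(r)\int_0^\infty(1+y)^{d-1}e^{-y^2/(2v_{0,t})}dy\le Cg_k(r).
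\]
For $1\le r\le2$, the field is bounded. For $r\le1$ and $k=0$, it is bounded because $g_0$ is. For $r\le1$ and $k=1$, Lemma~\ref{lem:local} gives $|F_{a,1}|\le Cr^{2-d}$. The event $t-\tau\in[t_0r^2/4,t_0r^2/2]$ has probability at least $cr^2$, and on it $V_t$ is comparable to $r^2$. Thus $g_1(r)\ge cr^2r^{-d}$, which proves the claim.

The remainder $G=\sum_{a,k}q(a)G_{a,k}$ is bounded, vanishes outside $B$, and has integral zero.

\textbf{Claim 2.} There is a field $\widetilde F$ with $\dv\widetilde F=G$ and $|\widetilde F|\le C\mathbf 1_B$.

\emph{Proof of Claim 2.} Let $\chi$ be the uniform density on $B$. For $y\in B$, put
\[
 k_y(y+r\theta)=\theta\,r^{1-d}\int_r^\infty\chi(y+s\theta)s^{d-1}ds .
\]
Integration along rays gives $\dv k_y=\delta_y-\chi$. Convexity of $B$ gives $|k_y(z)|\le C|z-y|^{1-d}\mathbf 1_B(z)$. Take $\widetilde F=\int G(y)k_y\,dy$.

Since $\mathbf 1_B\le C\rho_t^q$, the field $F=\widetilde F+\sum_{a,k}q(a)F_{a,k}$ proves the lemma.
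\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(a) Let $D_{i,a}(X_{-i,t})$ be the left side of \eqref{eq:inflow} minus its right side. For a reset sampler, \eqref{eq:balance} reads
\begin{equation}\label{eq:three}
 \E[(w_t\cdot\nabla f)(X_t)]+\E[(L\lambda-\Lambda_t(X_t))f(X_t)]
 +\sum_{j,b}\E\big[D_{j,b}(X_{-j,t})f(X_t^{j\leftarrow e(b)})\big]=0 .
\end{equation}
Under \eqref{eq:inflow}, this is equivalent to \eqref{eq:outflow}. It therefore suffices to derive \eqref{eq:inflow} from exactness.

Fix $t>0$ at which \eqref{eq:three} holds on $C_b^1$ and both $\iota_t$ and $\E\Lambda_t(X_t)$ are finite. Test with
\[
 f_\varepsilon(x)=\chi\big((x_i-e(a))/\varepsilon\big)\,\psi(x_{-i}),
\]
where $\psi\in C_b^1$ and $\chi$ is smooth, supported in the unit ball, with $\chi(0)=1$. The first term of \eqref{eq:three} vanishes if $m=m^\post$. Otherwise its size is at most $C\varepsilon^{-1}\Prob(|X_{i,t}-e(a)|\le\varepsilon)$, which tends to zero for $d\ge2$ by Lemma~\ref{lem:local}. Almost surely $X_{i,t}\ne e(a)$, and $e$ is injective. By dominated convergence, the only other term that survives as $\varepsilon\downarrow0$ has $(j,b)=(i,a)$. Hence $\E[D_{i,a}\psi]=0$ for all $\psi$, so $D_{i,a}=0$.

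(b) For $t<t_0$, use $m^\post$. For $t\ge t_0$, fix $i$ and $x_{-i}$, and put
\[
 q=q_{i,t}(\cdot\mid x_{-i}),\qquad \psi(z)=\lambda(t)-\sum_ar_{i,t}(a\mid x^{i\leftarrow z}).
\]
By \eqref{eq:inflow}, $\int\psi\rho_t^q=0$ outside a null set of $(t,x_{-i})$. Replace $\psi$ by zero on that set. With $F$ from Lemma~\ref{lem:flux}, define
\[
 m_{i,t}(x)=m^\post_{i,t}(x)+(1-t)F(x_i)/\rho_t^q(x_i).
\]
This target is Borel and bounded on each $[0,T]\times\R^{dL}$. The density $p_t(x)$ is the product of $\rho_t^q(x_i)$ and the density of the context, so $\dv_i(w_{i,t}p_t)=\psi p_t$. Summing over $i$ gives \eqref{eq:outflow}, and (a) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

\begin{proof}
(a) Suppose that such a sampler is exact. Fix $t>0$ at which \eqref{eq:balance} holds on $C_b^1$ and $\E\Lambda_t(X_t)<\infty$. Choose $i$ with $Y_i$ nonconstant, and a unit vector $\theta$ such that the numbers $\theta\cdot e(a)$ are distinct. Let $a_*$ maximize $\theta\cdot e(a)$ over the support of $Y_i$.

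For $s>0$, take $\chi_n\in C_b^1(\R)$ equal to $e^{sy}$ for $y\le n$, with $0\le\chi_n\le e^{sy}$ and $0\le\chi_n'\le se^{sy}$. Test \eqref{eq:balance} with $\chi_n(\theta\cdot x_i)$. Jumps at other positions contribute zero. Dropping nonpositive terms and letting $n\to\infty$ gives
\begin{equation}\label{eq:moment}
 \frac s{1-t}\,\E\big[\theta\cdot(m_{i,t}^\post-m_{i,t}^\LOO)\,e^{s\theta\cdot X_{i,t}}\big]
 \le e^{sR}\,\E\Lambda_t(X_t)+\lambda(t)\,\E e^{s\theta\cdot X_{i,t}} .
\end{equation}
In the left expectation we may replace $m_{i,t}^\post$ by $e(Y_i)$. By conditional independence given $Y_i$, it then equals $\sum_a\Prob(Y_i=a)\gamma_aZ_a(s)$, where
\[
 \gamma_a=\E[\theta\cdot(e(a)-m^\LOO_{i,t})\mid Y_i=a],\qquad
 Z_a(s)=\int e^{s\theta\cdot z}\ell_t(z\mid a)\,dz .
\]
The likelihoods are positive, so $q_{i,t}$ almost surely charges the whole support of $Y_i$. Hence $\gamma_{a_*}>0$. For $a$ in that support, \eqref{eq:local} gives
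\[
 Z_a(s)\le e^{-st\,\theta\cdot(e(a_*)-e(a))}Z_{a_*}(s),\qquad
 Z_{a_*}(s)\ge S(0,t)\,e^{-sR+s^2v_{0,t}/2}.
\]
Divide \eqref{eq:moment} by $sZ_{a_*}(s)$ and let $s\to\infty$. We obtain $\Prob(Y_i=a_*)\gamma_{a_*}\le0$, a contradiction.

(b) We have $\int[-n\cdot\nabla\varphi_v]_+=|n|/\sqrt{2\pi v}$, and the sign of $n\cdot\nabla\varphi_v$ does not depend on $v$. Averaging over $V_t$ gives the stated mean rate. Finite activity follows from Lemma~\ref{lem:local}.

Fix $t$ with $\iota_t<\infty$, a position $i$ and a context, and regard a test function $f$ as a function of $x_i$. For given $(a,k)$, let $z^*$ be the reflection of $z$ in \eqref{eq:reflect} and put $D(z)=-n_a\cdot\nabla g_k(z-c_{a,k})$. Since $g_k$ is radial, $D(z^*)=-D(z)$. Reflection preserves Lebesgue measure, so
\[
 \int D_+(z)[f(z^*)-f(z)]\,dz=-\int Df\,dz=-\int g_k(z-c_{a,k})\,n_a\cdot\nabla f(z)\,dz .
\]
Multiply by $q(a)$ and sum over $(a,k)$. The left side becomes the conditional mean of the reflection term in \eqref{eq:balance}. Because $\sum_aq(a)\ell_t(\cdot\mid a)n_a=w_{i,t}\rho_t^q$, the right side becomes $-\int w_{i,t}\cdot\nabla f\,\rho_t^q$. The reflections thus cancel the drift term at each position. The reset terms on the two sides of \eqref{eq:balance} agree, so Proposition~\ref{prop:balance} gives exactness.
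\end{proof}

\subsection{Proof of Theorem~\ref{thm:learned}}\label{app:learned}

We use the usual relative entropy bound for path laws. Consider two reset samplers with Poisson clocks of rate $\lambda$, targets $m,\hat m$, and destination probabilities $\pi_i,\hat\pi_i$. Start them from the same law at time $s$, and call their laws $\nu_t,\hat\nu_t$. Then
\begin{equation}\label{eq:girsanov}
 \KL(\nu_T\Vert\hat\nu_T)\le\int_s^T\!\!\int\Big[\frac{|m_t-\hat m_t|^2}{2\sigma^2(1-t)^2}
 +\lambda(t)\sum_i\KL(\pi_{i,t}\Vert\hat\pi_{i,t})\Big]d\nu_t\,dt .
\end{equation}
To see this, condition on the clocks. The chain rule splits the divergence between path laws into one term for each reset and one for each diffusion segment. Girsanov's theorem evaluates the latter, since $m-\hat m$ is bounded. Averaging over the clocks and applying data processing gives \eqref{eq:girsanov}.

\begin{lemma}[Error of likelihood completion]\label{lem:completion}
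For all probability vectors $q,\hat q$ and all $0<t<1$,
\[
 \int|M_t^q-M_t^{\hat q}|^2\rho_t^q\,dz\le4\bar\Gamma_t\KL(q\Vert\hat q).
\]
\end{lemma}

\begin{proof}
We omit $t$. We may assume that the divergence is finite and restrict to the support of $\hat q$. Put $u=\max(q,\hat q)$ and $\kappa=q\log(q/\hat q)-q+\hat q\ge0$, so that $\sum_a\kappa(a)=\KL(q\Vert\hat q)$. For a fixed non-anchor $z$, the subscript $u$ denotes moments under $\pi^u(\cdot\mid z)$, and likewise for other weights.

\textbf{Claim 1.} $\int|M^q-M^u|^2\rho^q\le2\bar\Gamma\sum_{q<\hat q}\kappa$.

\emph{Proof of Claim 1.} Let $g=q/u\in[0,1]$. Then $\E_ug=\rho^q/\rho^u$ and $M^q-M^u=\Cov_u(g,e)/\E_ug$. Since $\E_u(1-g)\ge\E_u[(1-g)^2]$,
\[
 \Var_ug=\E_u[(1-g)^2]-(\E_u(1-g))^2\le\E_ug\;\E_u[(1-g)^2].
\]
The Cauchy--Schwarz inequality now gives
\[
 \rho^q|M^q-M^u|^2\le\rho^u\,\E_u[(1-g)^2]\,\Gamma^u
 =\sum_a\frac{(u(a)-q(a))^2}{u(a)}\,\ell(z\mid a)\,\Gamma^u(z).
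\]
Integrate over $z$, and use $(1-y)^2\le2(y\log y-y+1)$ for $y\in[0,1]$.

\textbf{Claim 2.} $\int|M^u-M^{\hat q}|^2\rho^q\le2\bar\Gamma\sum_{q>\hat q}\kappa$.

\emph{Proof of Claim 2.} Let $f=\log(u/\hat q)\ge0$ and $u_s=\hat qe^{sf}$ for $s\in[0,1]$. Then $\partial_sM^{u_s}=\Cov_{u_s}(f,e)$ and $\partial_s\E_{u_s}f=\Var_{u_s}f$. Applying Cauchy--Schwarz in $a$ and then in $s$ gives
\[
 |M^u-M^{\hat q}|^2\le(\E_uf-\E_{\hat q}f)\int_0^1\Gamma^{u_s}ds .
\]
Moreover, $\E_{\hat q}f=\E_u[fe^{-f}]/\E_ue^{-f}\ge\E_u[fe^{-f}]$ and $\rho^q\le\rho^u$. Hence
\[
 \rho^q|M^u-M^{\hat q}|^2\le\sum_a(u(a)-\hat q(a))f(a)\,\ell(z\mid a)\int_0^1\Gamma^{u_s}(z)\,ds .
\]
The weights $u_s$ do not depend on $z$. Integrate over $z$, and use $(y-1)\log y\le2(y\log y-y+1)$ for $y\ge1$.

The lemma follows from the two claims and $|x+y|^2\le2|x|^2+2|y|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
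(a) Apply \eqref{eq:girsanov} to the contextual and learned samplers. By Theorem~\ref{thm:rates}, $\nu_t=p_t$. For each $i$, condition on the context and apply Lemma~\ref{lem:completion}. This gives the KL bound.

In estimating $\bar\Gamma_t$, continuity in $u$ lets us assume that all weights are positive. Differentiation gives
\begin{equation}\label{eq:divM}
 \dv M_t^u(z)=\sum_b\pi_t^u(b\mid z)\,(e(b)-M_t^u(z))\cdot\nabla\log\ell_t(z\mid b).
\end{equation}
If $\lambda=0$, this equals $t\Gamma_t^u/v$ with $v=v_{0,t}$. For $\zeta\sim\mathcal N(0,I_d)$, Gaussian integration by parts gives
\[
 \int\Gamma_t^u\ell_t(\cdot\mid a)=\frac{\sqrt v}t\,\E\big[\zeta\cdot M_t^u(te(a)+\sqrt v\zeta)\big]
 \le\frac{\sqrt v}t\,\E\max_b\zeta\cdot e(b)\le\frac{R\sqrt{2v\log|\cV|}}t .
\]

(b) In the notation of Lemma~\ref{lem:late}, \eqref{eq:divM} gives
\[
 \Gamma_t^u\le v\dv M_t^u+2Rv\sum_b|\eta_b|.
\]
The product $\ell_t(\cdot\mid a)M_t^u$ is a smooth function of the positive likelihoods $\ell_t(\cdot\mid b)$, with bounded derivatives. It therefore belongs to $W^{1,1}$, and
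\[
 \int\ell_t(\cdot\mid a)\dv M_t^u=-\int M_t^u\cdot\nabla\ell_t(\cdot\mid a)\le R\sqrt d\,\iota_t .
\]
With \eqref{eq:late1} and $v\le Ch$, we obtain $\bar\Gamma_t\le C\sqrt{1-t}$ for $t$ close to one. For the remaining times, use $\bar\Gamma_t\le R^2$. Insert this and \eqref{eq:schedule} into (a).

(c) We take the constant sequence $(b,\ldots,b)$ as data and perturb the prediction at one position by a function of time alone. The positions then evolve independently, so we may assume $L=1$. Fix $a\ne b$, write $\ell_a=\ell_t(\cdot\mid a)$ and $h=1-t$, and put $\beta=|e(a)-e(b)|^2/(2\sigma^2)$. Let $Z_t\sim\ell_a$ and $G_t=\log(\ell_a/\ell_b)(Z_t)$.

\textbf{Claim.} The variables $\sqrt h\,(G_t-\beta/h)$ are bounded in probability as $t\uparrow1$.

\emph{Proof of the claim.} We have $|Z_t-e(a)|=O_{\Prob}(\sqrt h)$ and $1/v=1/(\sigma^2h)+O(1)$. Thus \eqref{eq:late2} gives $\log\ell_b(Z_t)=-\beta/h+O_{\Prob}(h^{-1/2})$, and its lower bound gives $\log\ell_a(Z_t)\ge-O_{\Prob}(\log(1/h))$. For an upper bound, maximizing a Gaussian density over its variance gives $\ell_a(z)\le C(v^{-d/2}+|z-e(a)|^{-d})$. Also $\Prob(|Z_t-e(a)|\le h)\le h\iota_t\to0$. Hence $\log\ell_a(Z_t)=O_{\Prob}(\log(1/h))$, which proves the claim.

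Choose $B$ such that $\Prob(\sqrt h\,|G_t-\beta/h|>\beta B/2)\le1/50$ for $t$ close to one. For large integers $k$, put
\[
 t_k=1-(Bk)^{-2},\qquad \delta=e^{-\beta B^2k(k+1)},\qquad \hat q=(1-\delta)\delta_b+\delta\,\delta_a .
\]
Let the predictor equal $\hat q$ on $[t_k,t_{k+1}]$ and be exact elsewhere. Then $\cE_t\le2\delta$ on this interval, and $\cE_t=0$ outside it.

Let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$ and $\Phi(y)=(\sqrt{1+y}-1)^2/y$. The function $\Phi$ increases from zero to one. We have
\[
 d_H(\ell_b,\ell_b+\delta\ell_a)^2=\delta\,\E\Phi(\delta e^{G_t}),\qquad
 d_H(\ell_b+\delta\ell_a,\rho_t^{\hat q})\le1-\sqrt{1-\delta}\le\delta .
\]
The number $\beta/h+\log\delta$ equals $-\beta Bh^{-1/2}$ at $t_k$ and $\beta Bh^{-1/2}$ at $t_{k+1}$. For large $k$, the expectation $\E\Phi(\delta e^{G_t})$ is therefore at most $1/25$ at $t_k$ and at least $16/25$ at $t_{k+1}$.

On $[t_k,t_{k+1}]$, the learned sampler is the contextual sampler for the data law $\hat q$. Its transition maps $\rho^{\hat q}_{t_k}$ to $\rho^{\hat q}_{t_{k+1}}$, and it maps $p_{t_k}$ to $\hat p_{t_{k+1}}$. Since $p_t=\ell_b$, the triangle inequality and data processing give
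\[
 d_H(p_{t_{k+1}},\hat p_{t_{k+1}})
 \ge d_H(p_{t_{k+1}},\rho^{\hat q}_{t_{k+1}})-d_H(p_{t_k},\rho^{\hat q}_{t_k})
 \ge\tfrac35\sqrt\delta-2\delta\ge\tfrac12\sqrt\delta .
\]
Because $\KL\ge d_H^2$, it follows that $\int_{t_k}^{t_{k+1}}\omega\ge1/8$ for all large $k$. Sum over the $k$ with $k+1\le(1-T)^{-1/2}/B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

\begin{proof}
(a) We first transfer \eqref{eq:at} from the data to the noisy law.

\textbf{Claim.} If $\KL(\mu\Vert p_t)<\infty$ and the subscript $-i$ denotes the law of the context, then
\begin{equation}\label{eq:han}
 \sum_i\KL(\mu_{-i}\Vert p_{t,-i})\le(L-1/C_*)\KL(\mu\Vert p_t).
\end{equation}

\emph{Proof of the claim.} Write $X=X_t$ and $F=(d\mu/dp_t)(X)$, and put $F_i=\E[F\mid Y,X_{-i}]$. We have
\[
 \Ent(F)=\E\Ent(F\mid Y)+\Ent(\E[F\mid Y]).
\]
Given $Y$, the positions are independent. By tensorization of entropy for product measures \citep[Chapter~4]{blm}, the first term is at most $\sum_i\E\Ent(F\mid Y,X_{-i})$. Apply \eqref{eq:at} to the second term. Given $Y_{-i}$, the variables $Y_i$ and $X_{-i}$ are independent, so convexity of $\Ent$ gives
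\[
 \E\Ent(\E[F\mid Y]\mid Y_{-i})\le\E\Ent(F_i\mid Y_{-i},X_{-i}).
\]
Since $C_*\ge1$, the chain rule for entropy yields
\begin{align*}
 \Ent(F)&\le C_*\sum_i\big[\E\Ent(F\mid Y,X_{-i})+\E\Ent(F_i\mid Y_{-i},X_{-i})\big]\\
 &=C_*\sum_i\E\Ent(F\mid Y_{-i},X_{-i})\le C_*\sum_i\E\Ent(F\mid X_{-i}).
\end{align*}
Finally, $\E\Ent(F\mid X_{-i})=\KL(\mu\Vert p_t)-\KL(\mu_{-i}\Vert p_{t,-i})$, which proves the claim.

Let $H(t)=\KL(\mu_t\Vert p_t)$ and assume $H(s)<\infty$. By exactness and data processing, $H$ is nonincreasing. Let $Q_{i,u}$ be the kernel that resets position $i$ according to $q_{i,u}$, and let $P^0$ be the diffusion kernel. Conditioning on the last jump gives
\[
 \mu_t=S(s,t)^L\mu_sP^0_{s,t}+\sum_i\int_s^t\lambda(u)S(u,t)^L\,\mu_uQ_{i,u}P^0_{u,t}\,du .
\]
The same identity holds for $p_t$, and its weights sum to one. The kernel $Q_{i,u}$ reads only $x_{-i}$, so $\KL(\mu_uQ_{i,u}\Vert p_uQ_{i,u})\le\KL(\mu_{u,-i}\Vert p_{u,-i})$. Joint convexity, data processing and \eqref{eq:han} now give
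\[
 H(t)\le S(s,t)^LH(s)+(L-1/C_*)\int_s^t\lambda(u)S(u,t)^LH(u)\,du .
\]
Gronwall's lemma for $H(t)/S(s,t)^L$ proves (a).

(b) On a connected support, the single-site Gibbs sampler for $\pd$ is finite, reversible and irreducible. It therefore satisfies a logarithmic Sobolev inequality \citep{dsc}:
\[
 \Ent(f(Y))\le C\sum_i\E\Var\big(\sqrt{f(Y)}\mid Y_{-i}\big).
\]
For $\E F=1$, Jensen's inequality gives $\Ent(F)\ge-2\log\E\sqrt F\ge\Var\sqrt F$. By homogeneity, \eqref{eq:at} holds with a finite constant.

Fix $u>s$. The law $\mu_u$ is absolutely continuous, and $p_u$ has a positive density. By truncation, $\mu_u$ is within any given total variation distance $\varepsilon$ of a law with bounded density relative to $p_u$. Started from that law, the sampler approaches $p_t$ in total variation, by (a), Pinsker's inequality and $S(u,t)\to0$. Markov kernels contract total variation, so the upper limit of the distance between $\mu_t$ and $p_t$ is at most $\varepsilon$.

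(c) Sufficiency is (b). For the negative statements, let $A$ be a nonempty proper subset of the support. A superscript $A$ refers to the data law conditioned on $A$. Let $\varepsilon_t$ be the probability that nearest-anchor decoding of $X_t$ makes an error at some position. Since $V_t\le C(1-t)$, Gaussian tails give $\varepsilon_t\le Ce^{-c/(1-t)}$. Jensen's inequality and the optimality of the posterior mean give
\[
 \E^A|m_t^{\post,A}-m_t^\post|^2\le\frac{\E|E(Y)-m_t^\post|^2}{\pd(A)}\le C\varepsilon_t .
\]
Also $p_{i,t}(a\mid x)\ge\Prob(Y\in A\mid X_t=x)\,p^A_{i,t}(a\mid x)$. With $\mathsf H$ denoting Shannon entropy, Fano's inequality gives
\begin{equation}\label{eq:fano}
 \E^A\KL(p^A_{i,t}\Vert p_{i,t})\le-\E^A\log\Prob(Y\in A\mid X_t)
 \le\frac{\mathsf H(\mathbf 1_A(Y)\mid X_t)}{\pd(A)}\le C\sqrt{\varepsilon_t}.
\end{equation}

Start the averaged samplers of $\pd^A$ and $\pd$ from $p_s^A$. The first has law $p_t^A$ by Theorem~\ref{thm:rates}. Call the law of the second $\nu_t$. By \eqref{eq:girsanov}, \eqref{eq:schedule} and the last two displays,
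\[
 \sup_{s\le t<1}\KL(p_t^A\Vert\nu_t)\longrightarrow0\qquad\text{as }s\uparrow1 .
\]
Take a closed neighborhood of $E(A)$ that contains no other embedded sequence. For $s$ close to one, Pinsker's inequality shows that $\nu_t$ gives this set mass close to one at all late times. The law $\mathcal L(E(Y))$ gives it mass $\pd(A)<1$. Hence the averaged sampler does not recover.

If the support is disconnected, take $A$ to be a connected component. Then $\mathbf 1_A(Y)$ is a function of $Y_{-i}$ for each $i$. Inequality \eqref{eq:fano} therefore also holds with $q_{i,t}$ and $X_{-i,t}$ in place of $p_{i,t}$ and $X_t$. The same argument shows that the contextual sampler does not recover.

Finally, suppose that $\int_0^1\lambda<\infty$. The contextual and averaged samplers started from $p_s^A$ can be coupled to agree until their first jump. The probability of any jump after time $s$ is $1-S(s,1)^L$, which tends to zero as $s\uparrow1$. The contextual sampler thus also keeps mass close to one near $E(A)$, and it does not recover.
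\end{proof}

\end{document}
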